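# REPLACING SMALE'S GAMMA BY THE CENTER-GAMMA CONSTANT FOR HOLOMORPHIC OPERATORS: TWO CONVERGENCE THEOREMS AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale's α-theorem, in the sharp form of Wang and Han, guarantees the convergence of Newton's method when $\beta\gamma\le 3-2\sqrt2$. Argyros combined $\gamma$ with a center-gamma constant $\gamma_0\le\gamma$, which only measures the distance from $F'(x)$ to $F'(x_0)$. We ask whether $\gamma$ can be discarded for holomorphic operators that satisfy the center-gamma condition on the ball of radius $1/(2\gamma_0)$. In every complex Banach space, the method converges if $\beta\gamma_0\le0.16$. In one complex variable it converges if $\beta\gamma_0\le3-2\sqrt2$, and this is optimal. In general spaces the sharp statement is false: we construct polynomial systems in finite-dimensional $\ell^1$ spaces, with $\beta\gamma_0<3-2\sqrt2$ and $\gamma/\gamma_0$ arbitrarily close to 1, on which the method breaks down.

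## 1. Introduction

Let $X,Y$ be complex Banach spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be holomorphic. We study Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0)\tag{1.1}$$

for the equation $F(x)=0$. Throughout, $F'(x_0)$ is invertible, $\beta=\|F'(x_0)^{-1}F(x_0)\|$, and $U(x,r)$ is the open ball with center $x$ and radius $r$.

The earlier semilocal results that concern us are of three kinds.

*Full conditions.* Kantorovich [5] assumed a Lipschitz condition on $F'$. Smale [6] used instead the number

$$\gamma=\gamma(F,x_0)=\sup_{j\ge2}\left\|\frac{F'(x_0)^{-1}F^{(j)}(x_0)}{j!}\right\|^{1/(j-1)},\tag{1.2}$$

where the norms are those of multilinear maps. Wang and Han [9] found the optimal criterion

$$\beta\gamma\le\alpha^*:=3-2\sqrt2=0.17157\ldots\tag{1.3}$$

Wang [7] then replaced (1.2) by a bound on $F''$, the gamma-condition.

*Mixed conditions.* Argyros [1] estimated the inverses in (1.1) by means of the center-gamma condition

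$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1,\tag{1.4}$$

and kept a constant $\gamma\ge\gamma_0$ for the Taylor remainders. For $\gamma_0=\gamma/2$ he reports the criterion $\beta\gamma\le0.18955$, which allows $\beta\gamma_0$ up to about $0.095$. He does not assume analyticity.

*Center conditions.* Condition (1.4) and $\beta\gamma_0\le\alpha^*$ already imply that a solution exists (compare [8]). The criteria for the convergence of (1.1) under a center condition alone are more restrictive [2], [4]. For instance, Dubin [2] requires $\ell_0\beta\le3-2\sqrt2$, where $\ell_0$ is a center-Lipschitz constant. Any $\ell_0$ deduced from (1.4) is at least $2\gamma_0$, so this criterion does not reach $\beta\gamma_0=0.086$.

The most that a combination of $\gamma_0$ and $\gamma$ could give is (1.3) with $\gamma_0$ in place of $\gamma$. We decide whether this is true for holomorphic operators. Assuming (1.4) on $U(x_0,1/(2\gamma_0))$, we prove the following.

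1. In every complex Banach space, $\beta\gamma_0\le0.16$ implies quadratic convergence (Theorem 2.4). Thus $\gamma$ can be discarded at a cost of less than 7% in the constant.
2. If $X=Y=\mathbb C$, it can be discarded at no cost: $\beta\gamma_0\le\alpha^*$ implies convergence (Theorem 3.2).
3. In $\ell^1$ spaces of large finite dimension, $\beta\gamma_0<\alpha^*$ does not imply that (1.1) is well defined. This is so even for polynomial maps with $\gamma/\gamma_0$ arbitrarily close to 1 (Theorem 4.2).

We do not determine the best constant for $\ell^1$, or for Hilbert spaces of dimension at least two. The convergence theorems make no claim about real spaces.

## 2. Semilocal convergence analysis in complex Banach spaces

We first collect the scalar functions used in the paper. Put $c=1/\sqrt2$, $t^*=1-c$, and

$$\varphi(t)=\frac{t^2}{1-t},\qquad \omega(t)=\varphi'(t)=\frac1{(1-t)^2}-1,\qquad m(t)=1-\omega(t).$$

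The critical majorant of [9] is

$$f(t)=\alpha^*-t+\varphi(t)=\frac{2(t^*-t)^2}{1-t},$$

and $f'=-m$. On $[0,t^*)$ define $\Delta=f/m$ and $k=\Delta\omega'/m$. With $v=1-t$, direct calculation gives

$$m=\frac{2(v^2-c^2)}{v^2},\qquad \Delta=\frac{v(v-c)}{v+c},\qquad k=\frac1{(v+c)^2},\qquad \Delta'=k-1\in(-1,0).\tag{2.1}$$

In particular $t+\Delta(t)<t^*$. The Newton sequence for $f$ is $t_0=0$, $t_{n+1}=t_n+\Delta(t_n)$. Note that $t_1=\alpha^*$ and $0.0654<\Delta(t_1)<0.0655$.

**DEFINITION 2.1.** Let $\gamma_0>0$. A holomorphic operator $F:D\to Y$ satisfies the *center-gamma condition* at $x_0$ if $U(x_0,1/(2\gamma_0))\subseteq D$ and (1.4) holds on this ball.

Replacing $F$ by $x\mapsto\gamma_0F'(x_0)^{-1}F(x_0+x/\gamma_0)$ only translates and rescales the iterates. In the proofs we may therefore assume that $Y=X$, $x_0=0$, $\gamma_0=1$, and

$$F'(x)=I-T(x),\qquad \|T(x)\|\le\omega(\|x\|)\quad(\|x\|<1/2).\tag{2.2}$$

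By the Banach lemma, $F'(x)$ is then invertible for $\|x\|<t^*$, and

$$\|F'(x)^{-1}\|\le1/m(\|x\|).\tag{2.3}$$

Since $x_1=-F(0)$, integration along $[0,x_1]$ gives, for $\beta<1/2$,

$$\|x_1\|=\beta,\qquad\|F(x_1)\|\le\varphi(\beta).\tag{2.4}$$

We use the Schwarz–Pick lemma in the following form. If a scalar function $g$ is holomorphic and $|g|\le G$ on $|z|<R$, then

$$|g'(z)|\le\frac R{R^2-|z|^2}\left(G-\frac{|g(z)|^2}G\right).\tag{2.5}$$

**LEMMA 2.2.** *Assume (2.2). If $\|x\|\le t<0.3$ and $\|d\|\le0.06$, then*

$$\|F(x+d)-F(x)-F'(x)d\|\le2.55\,\omega(t+0.2)\|d\|^2.$$

*Proof.* Write $d=\delta e$ with $\delta=\|d\|$ and $\|e\|=1$, and let $\psi$ be a functional of norm one. The function $g(z)=\psi(T(x+ze)e)$ is bounded by $G=\omega(t+0.2)$ on $|z|\le0.2$. For $0\le\tau\le0.06$, (2.5) gives

$$|g'(\tau)|\le\frac{5G}{1-25\tau^2}\le5G(1+28\tau^2).$$

The value of $\psi$ on the remainder therefore has modulus at most

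$$\int_0^\delta(\delta-\tau)|g'(\tau)|\,d\tau\le\frac52G\delta^2\Big(1+\frac{14}3\delta^2\Big)\le2.55\,G\delta^2.\qquad∎$$

The next lemma turns a convergence criterion into an error estimate.

**LEMMA 2.3.** *Fix $X$ and $\alpha>0$. Suppose that, for every holomorphic $F$ with (2.2) and $\|F(0)\|\le\alpha$, the Newton sequence remains in $U(0,t^*)$ and converges. If such an $F$ has $\|F(0)\|=q\alpha$, then the limit $x^*$ satisfies $\|x_n-x^*\|\le q^{2^n}$.*

*Proof.* We may assume $0<q<1$. For complex $|\lambda|<1$, apply the hypothesis to $F_\lambda=F-F(0)+\lambda F(0)/q$. Its iterates $x_n(\lambda)$ are holomorphic in $\lambda$.

By (2.3), Lemma 2.2 and induction, $x_{n+1}(\lambda)-x_n(\lambda)=O(|\lambda|^{2^n})$ as $\lambda\to0$. For $j>n$, the function $x_j-x_n$ thus vanishes at 0 to order at least $2^n$. It is bounded by $2t^*<1$. Apply the Schwarz lemma at $\lambda=q$ and let $j\to\infty$. ∎

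**THEOREM 2.4.** *Let $X,Y$ be complex Banach spaces, and let $F$ be a holomorphic operator satisfying Definition 2.1. Assume that*

$$\beta\gamma_0\le0.16.\tag{2.6}$$

*Then the sequence (1.1) is well defined, remains in $\overline U(x_0,0.257/\gamma_0)$, and converges quadratically to the unique zero $x^*$ of $F$ in that ball. Moreover,*

$$\|x_n-x^*\|\le\frac1{\gamma_0}\Big(\frac{\beta\gamma_0}{0.16}\Big)^{2^n}\qquad(n\ge0).\tag{2.7}$$

*Proof.* Assume (2.2). We construct bounds $\|x_n\|\le r_n$ and $\|x_{n+1}-x_n\|\le\delta_n$, with $r_0=0$ and $r_{n+1}=r_n+\delta_n$.

By (2.3) and (2.4), we can take $\delta_0=0.16$ and any $\delta_1\ge\varphi(0.16)/m(0.16)$. If $\delta_n\le0.06$ and $r_{n+1}<t^*$, Lemma 2.2 allows any

$$\delta_{n+1}\ge\frac{2.55\,\omega(r_n+0.2)}{m(r_{n+1})}\,\delta_n^2.$$

Rounding upwards gives the following values.

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
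| $r_n$ | 0 | 0.16 | 0.2123 | 0.2382 | 0.25 |
| $\delta_n$ | 0.16 | 0.0523 | 0.0259 | 0.0118 | 0.0035 |

Now $2.55\,\omega(0.457)/m(0.257)<33$ and $33\delta_4<1/2$. By induction we may continue with $\delta_{n+1}=33\delta_n^2\le\delta_n/2$, because then $r_n\le0.25+2\delta_4=0.257$ for all $n$.

Hence $\{x_n\}$ converges quadratically, and its limit is a zero by (1.1). The zero is unique in $\overline U(0,0.257)$ because $\|T\|\le\omega(0.257)<1$ there. Lemma 2.3 gives (2.7). ∎

**REMARK 2.5.** (a) Criterion (2.6) allows larger $\beta$ than (1.3) whenever $\gamma_0\le0.93\gamma$. For $\gamma_0=\gamma/2$ it reads $\beta\gamma\le0.32$, compared with $0.18955$ in [1]. Unlike [1], we require holomorphy, and we impose (1.4) on a larger ball.

(b) No constant larger than $\alpha^*$ is possible, even for $X=\mathbb C$. The function $F(z)=z-\beta-\varphi(z)$ satisfies (2.2). If $\alpha^*<\beta<1$, it has no real zero, whereas its Newton iterates are real.

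## 3. Semilocal convergence analysis in one complex variable

Condition (2.2) does not imply $|T'(z)|\le\omega'(|z|)$, which is what the usual majorization needs. We replace that bound by a joint estimate for $T$ and $T'$. It places a multiple of $T'$ in an ellipse that grows as $|T|$ falls below $\omega$.

**LEMMA 3.1.** *Let $T$ be a scalar holomorphic function with $|T(z)|\le\omega(|z|)$ for $|z|<1/2$, and let $t_1\le\rho<t^*$. Then*

$$|T'(z)|\le9\omega(\rho)\qquad(|z|\le\rho).\tag{3.1}$$

*If moreover $T(\rho)\ge0$ and $0\le\lambda\le\Delta(\rho)$, then*

$$|\lambda T'(\rho)|+|m(\rho)-\lambda T'(\rho)|\le1-T(\rho).\tag{3.2}$$

*Proof.* The hypothesis is unchanged if we rotate the variable or multiply $T$ by a number of modulus one. So we may write $T(\rho)=\theta\omega(\rho)$ with $0\le\theta\le1$.

Below, $\omega,\omega',m,\Delta,k$ are evaluated at $\rho$ unless an argument is shown. We put $v=1-\rho\in(c,2\sqrt2-2]$. By (2.1),

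$$\Delta<0.0655,\qquad\frac\Delta m=\frac{v^3}{2(v+c)^2}<0.1206,\qquad0.424\le k\le\frac12,\tag{3.3}$$

$$k_1:=\frac{\Delta\omega}{\rho m}=\frac{v(1+v)}{2(v+c)^2}\in\Big[0.3,\frac12\Big].\tag{3.4}$$

*Step 1: an estimate on a disc centered at 0.* Let $h(z)=T(z)/z$ and $R=\rho+v/5<1/2$. On $|z|\le R$ we have

$$|h|\le\frac{\omega(R)}R=\frac{1+0.8v}{0.64(1+v)}\cdot\frac\omega\rho\le1.44\,\frac\omega\rho.$$

The function

$$\frac R{R^2-\rho^2}=\frac12\Big(\frac1{R-\rho}+\frac1{R+\rho}\Big)$$

is convex in $\rho$ and is less than $4.23$ at $t_1$ and at $t^*$. Since $T'(\rho)=h(\rho)+\rho h'(\rho)$, (2.5) yields

$$\Big|T'(\rho)-\frac{\theta\omega}\rho\Big|\le(6.092-2.937\theta^2)\,\omega\le(7-3\theta)\,\omega.\tag{3.5}$$

We have $1/\rho<5.83$ and $5.83\theta+6.092-2.937\theta^2<9$. Rotation and the maximum principle now give (3.1).

*Step 2: a sufficient condition for (3.2).* The left side of (3.2) is convex in $\lambda$, and (3.2) holds for $\lambda=0$. It therefore suffices to prove

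$$|W|+|m-W|\le m+(1-\theta)\omega\tag{3.6}$$

for $W=\Delta T'(\rho)$. We claim that a complex number $W$ satisfies (3.6) if there are $\kappa\in(0,1)$ and $E\ge0$ with

$$|W-\kappa m|\le\Delta\omega E,\qquad E^2\le550\,\kappa(1-\kappa)(1-\theta).\tag{3.7}$$

Indeed, the Cauchy–Schwarz inequality gives

$$(|W|+|m-W|)^2\le\frac{|W|^2}\kappa+\frac{|m-W|^2}{1-\kappa}=m^2+\frac{|W-\kappa m|^2}{\kappa(1-\kappa)}.$$

Since $m+\omega=1$, we have $m\omega\le1/4$. By (3.3),

$$550\Delta^2\omega^2\le\tfrac{550}4(0.1206)^2\,m\omega\le2m\omega.$$

Thus $(|W|+|m-W|)^2\le m^2+2m\omega(1-\theta)$, which proves the claim.

*Step 3: the case $\theta\le3/4$.* By (3.4) and (3.5),

$$W=\theta k_1m+\Delta\omega(7-3\theta)\zeta\quad\text{for some }|\zeta|\le1.$$

Fix $\zeta$ and let $\theta$ vary in this expression. The left side of (3.6) is then convex in $\theta$ and the right side is affine. So it is enough to check $\theta=0$ and $\theta=3/4$.

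For $\theta=0$, the left side is at most $m+14\Delta\omega\le m+\omega$. For $\theta=3/4$, use (3.7) with $E=4.75$ and $\kappa=3k_1/4\in[0.225,0.5]$. This is allowed because

$$4.75^2<22.6<550\cdot0.225\cdot0.775\cdot0.25.$$

*Step 4: the case $\theta\ge3/4$.* Since $\omega(z)=z(2-z)/(1-z)^2$, the function $\Theta(z)=T(z)/\omega(z)$ is holomorphic for $|z|<1/2$. For $z=\zeta^2$ it satisfies

$$|\Theta(z)|\le\frac{|1-z|^2}{(1-|z|)^2}=1+\frac{4(\operatorname{Im}\zeta)^2}{(1-|\zeta|^2)^2}.\tag{3.8}$$

Let $0<\eta\le0.2$, and put $\zeta=\sqrt\rho+0.28\,\eta\xi/\sqrt\rho$ with $|\xi|\le1$. Then $|\zeta|^2\le\rho+0.131<1/2$. Also $\sqrt\rho\,(0.869-\rho)\ge0.28$, because this expression is concave in $\sqrt\rho$ and exceeds $0.28$ at $t_1$ and at $t^*$. Hence $1-|\zeta|^2\ge0.28/\sqrt\rho$, and (3.8) gives

$$|\Theta(\zeta^2)|\le\exp\big(4\eta^2(\operatorname{Im}\xi)^2\big).$$

Since $\operatorname{Re}\xi^2=|\xi|^2-2(\operatorname{Im}\xi)^2$, the function $\xi\mapsto\Theta(\zeta^2)\exp(2\eta^2\xi^2)$ is bounded by $G=\exp(2\eta^2)$ on the unit disc. Applying (2.5) at $\xi=0$, we get

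$$0.56\,\eta\,|\Theta'(\rho)|\le G-\frac{\theta^2}G\le2\sinh(2\eta^2)+1-\theta^2\le4.01\eta^2+1-\theta^2.$$

If $\theta<1$, take $\eta=0.3\sqrt{1-\theta^2}<0.2$. If $\theta=1$, let $\eta\to0$. In both cases,

$$|\Theta'(\rho)|^2\le66(1-\theta^2).$$

Now $W=\theta km+\Delta\omega\Theta'(\rho)$. Take $\kappa=\theta k$ and $E=|\Theta'(\rho)|$. By (3.3), condition (3.7) follows from

$$66(1+\theta)\le550\cdot0.424\,\theta\,(1-0.424\,\theta).$$

The right side is concave, so we check the endpoints. At $\theta=3/4$ the two sides are $115.5$ and $119.2\ldots$, and at $\theta=1$ they are $132$ and $134.3\ldots$. ∎

**THEOREM 3.2.** *Let $X=Y=\mathbb C$, and let $F$ be a holomorphic function satisfying Definition 2.1. Assume that*

$$\beta\gamma_0\le3-2\sqrt2.\tag{3.9}$$

*Then the sequence (1.1) is well defined, remains in $U(x_0,t^*/\gamma_0)$, and converges to the unique zero $x^*$ of $F$ in the closure of that disc. Moreover,*

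$$|x_n-x^*|\le\frac1{\gamma_0}\Big(\frac{\beta\gamma_0}{3-2\sqrt2}\Big)^{2^n}\qquad(n\ge0).\tag{3.10}$$

*The constant in (3.9) cannot be increased.*

*Proof.* Assume (2.2). We may suppose that $T\not\equiv0$. Put $r(x)=\max\{|x|,t_1\}$ and

$$S=\{x:\ |x|<t^*,\ |F(x)|\le f(r(x))\}.$$

Since $f(t_1)=\varphi(t_1)$, (2.4) shows that $x_1\in S$. We prove that a Newton step maps $S$ into itself.

Let $x\in S$, and write the next iterate as $x_+=x+\delta e$ with $\delta\ge0$ and $|e|=1$. By (2.3), $\delta\le\Delta(r(x))$. For $0\le\tau\le\delta$ set

$$z=x+\tau e,\qquad\rho(\tau)=r(z),\qquad a(\tau)=|T(z)|.$$

The functions $\rho$ and $a$ are Lipschitz, and $\rho\le r(x)+\tau<t^*$. Since $-1<\Delta'<0$,

$$\delta-\tau\le\Delta(r(x))-\tau\le\Delta(r(x)+\tau)\le\Delta(\rho).\tag{3.11}$$

We claim that, for all but finitely many $\tau$,

$$(\delta-\tau)\big(|T'(z)|-a'\big)+m(\rho)\rho'\le1-a.\tag{3.12}$$

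We exclude the points where $T(z)=0$ or $|z|=t_1$.

If $|z|<t_1$, then $\rho'=0$. By (3.1), (3.11) and $|a'|\le|T'(z)|$, the left side of (3.12) is at most

$$18\Delta(t_1)\omega(t_1)<0.54<m(t_1)\le1-a.$$

If $|z|>t_1$, rotate the variable and the values of $T$ so that, at the point considered, $z=\rho$ and $T(z)>0$. The direction $e$ is rotated with the variable. Then $\rho'=\operatorname{Re}e$ and $a'=\operatorname{Re}(T'(\rho)e)$. With $\lambda=\delta-\tau$, the left side of (3.12) equals

$$|\lambda T'(\rho)|+\operatorname{Re}\big[(m(\rho)-\lambda T'(\rho))e\big].$$

This is at most $1-a$ by (3.11) and (3.2). The claim follows.

We now use Taylor's formula, (3.12), integration by parts and $f'=-m$:

$$
\begin{aligned}
|F(x_+)|&\le\int_0^\delta(\delta-\tau)|T'(z)|\,d\tau\\
&\le\int_0^\delta\big[1-a+(\delta-\tau)a'-m(\rho)\rho'\big]\,d\tau\\
&=\delta(1-a(0))+f(r(x_+))-f(r(x)).
\end{aligned}
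$$

Since $\delta(1-a(0))\le\delta|F'(x)|=|F(x)|\le f(r(x))$, we obtain $x_+\in S$.

Thus $x_n\in S$ for all $n\ge1$. For a step from $x\in S$, (2.3), (3.1) and (3.3) give

$$\delta^2\le\frac{\Delta(r(x))}{m(r(x))}|F(x)|\le0.1206\,|F(x)|,\qquad|F(x_+)|\le\frac92\delta^2\le0.55\,|F(x)|.$$

The steps are therefore summable, and the limit is a zero of $F$. It is unique in the closed disc because $|T|<1$ in the open disc. Lemma 2.3 gives (3.10), and Remark 2.5(b) gives optimality. ∎

**REMARK 3.3.** For $F(z)=z-\beta-z^3$ and $x_0=0$ we have $\gamma=1$. Since $\omega(t)\ge11t^2$ on $[0,1)$, we can take $\gamma_0=\sqrt{3/11}$. Thus (3.9) holds for $\beta\le0.328$, whereas (1.3) fails for $\beta\ge0.172$.

## 4. Failure of the sharp criterion in $\ell^1$

The counterexample has two parts. A small cubic term, which violates the bound $\gamma\le1$ but respects (1.4), makes one coordinate of $x_3$ negative. A triangular system then carries the resulting excess of norm from each iterate to the next. The following lemma shows that any excess eventually leads to the singular radius $t^*$.

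**LEMMA 4.1.** *Let $\tau_3>t_3$. As long as $\tau_n<t^*$, define*

$$\tau_{n+1}=t_n+\frac{f(t_n)}{m(\tau_n)}\qquad(n\ge3).$$

*Then $\tau_n\ge t^*$ for some $n$.*

*Proof.* Suppose not. By induction $t_n<\tau_n<t^*$, so

$$\nu_n:=1-\frac{m(\tau_n)}{m(t_n)}\in(0,1),\qquad\tau_{n+1}-t_{n+1}=\Delta(t_n)\frac{\nu_n}{1-\nu_n}.$$

Since $\omega$ is convex,

$$\nu_{n+1}\ge\frac{\omega'(t_{n+1})\Delta(t_n)}{m(t_{n+1})}\cdot\frac{\nu_n}{1-\nu_n}.$$

Put $v_n=1-t_n$. By (2.1), $v_{n+1}=2cv_n/(v_n+c)$ and $v_{n+1}-c=c\Delta(t_n)/v_n$. Using $2c^2=1$, we find

$$\frac{\omega'(t_{n+1})\Delta(t_n)}{m(t_{n+1})}=\frac{\Delta(t_n)}{v_{n+1}(v_{n+1}^2-c^2)}=\frac{v_n+c}{v_{n+1}+c}\ge1.$$

Hence $1/\nu_{n+1}\le1/\nu_n-1$ for all $n\ge3$, which is impossible. ∎

**THEOREM 4.2.** *For every $\eta>0$ there are an integer $N$ and a polynomial map $F:\mathbb C^{2N+1}\to\mathbb C^{2N+1}$ with $F'(0)=I$ such that, in the $\ell^1$ norm:*

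(i) *condition (1.4) holds on $U(0,1)$ with $x_0=0$ and $\gamma_0=1$;*

(ii) *$\gamma(F,0)\le1+\eta$ and $\beta=\|F(0)\|<3-2\sqrt2$;*

(iii) *Newton's method started at 0 reaches, in at most $N$ steps, a point where $F'$ is singular.*

*Proof. Step 1: construction.* The parameters $0<\beta<\alpha^*$, $0\le\varepsilon\le1$, $M\ge100$ and $N\ge3$ will be chosen in Step 4. Let $\varphi_M(t)=t^2+\dots+t^M$.

Name the coordinates $p,s,w,y_2,z_2,\dots,y_N,z_N$, and put

$$a_0=p,\qquad a_1=s+w,\qquad a_j=y_j+z_j\quad(j\ge2),$$

$$A_j=a_0+\dots+a_j,\qquad A_{-1}=0.$$

For $1\le j\le N$ define

$$P_j=\varphi_M(A_{j-1})-\varphi_M(A_{j-2})-\varphi_M'(A_{j-2})a_{j-1},\qquad\Psi_j=P_j+\varphi_M'(A_{j-1})a_j.$$

These polynomials have nonnegative coefficients, and $P_j$ is divisible by $a_{j-1}^2$. The splitting into levels $a_j$ is modeled on the known description of Newton iterates by the Strahler numbers of derivation trees; see [3].

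For $j\ge2$ put $b_j=y_j-z_j$ and $B_j=A_{j-1}+b_j$. Let $F(x)=x-\Phi(x)$, where $\Phi_p=\beta$ and

$$
\begin{aligned}
\Phi_w&=\varepsilon p(s-s^2/4),&\Phi_s&=\Psi_1-\Phi_w,\\
\Phi_{z_2}&=w^{100},&\Phi_{y_2}&=\Psi_2-\Phi_{z_2},\\
\Phi_{z_j}&=\tfrac12\big[\varphi_M'(A_{j-1})a_j-\varphi_M'(B_{j-1})b_j\big],\qquad&\Phi_{y_j}&=\Psi_j-\Phi_{z_j}\quad(3\le j\le N).
\end{aligned}
$$

Then $F'(0)=I$ and $\|F(0)\|=\beta$.

*Step 2: the constants $\gamma_0$ and $\gamma$.* Let $\Phi^0$ denote the map with $\varepsilon=0$. All its coefficients are nonnegative. Indeed, $P_2$ contains the monomial $w^{100}$. For $j\ge3$, $\Phi_{z_j}$ is the sum of those terms of $\varphi_M'(A_{j-1})a_j$ whose total degree in $z_{j-1},z_j$ is odd.

The sum of the components of $\Phi^0$ is

$$\beta+\varphi_M(A_{N-1})+\varphi_M'(A_{N-1})a_N.$$

Coefficient by coefficient, this is at most $\beta+\varphi_M(A_N)$. Write $|x|$ for the vector of moduli. For each coordinate $\xi$ and for $\|x\|<1$, it follows that

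$$\sum_i(\partial_\xi\Phi_i^0)(|x|)\le\omega(\|x\|).\tag{4.1}$$

The norm of an operator on $\ell^1$ is its largest absolute column sum. For $\xi\ne p,s$ we have $\partial_\xi\Phi=\partial_\xi\Phi^0$, so (4.1) bounds these columns as required in (i).

For the other two columns, observe that

- $\partial_s\Phi^0_s$ contains $2p$, and $\partial_s\Phi^0_{y_2}$ contains $2s+3s^2$;
- $\partial_p\Phi^0_s$ contains $2s$, and $\partial_p\Phi^0_{y_2}$ contains $3s^2+4s^3$.

Estimate all other monomials by their moduli, and put $H(\zeta)=\varepsilon|1-\zeta|+|2-\varepsilon(1-\zeta)|$. By (4.1), it suffices to prove, for $|p|,|s|\le1$,

$$|p|H(s/2)+|2s+3s^2|\le2|p|+2|s|+3|s|^2,\tag{4.2}$$

$$|s|H(s/4)+|3s^2+4s^3|\le2|s|+3|s|^2+4|s|^3.\tag{4.3}$$

If $\operatorname{Re}u\ge1/2$, then $|u|\le\operatorname{Re}u+(\operatorname{Im}u)^2$. Hence

$$H(\zeta)\le2+2(\operatorname{Im}\zeta)^2\qquad(|\zeta|\le1/2).$$

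On the other hand, $(\operatorname{Im}s)^2\le2|s|(|s|-\operatorname{Re}s)$, and therefore

$$|s|\big(2+3|s|-|2+3s|\big)\ge\tfrac{12}{10}|s|(|s|-\operatorname{Re}s)\ge\tfrac35(\operatorname{Im}s)^2,$$

$$|s|\big(3+4|s|-|3+4s|\big)\ge\tfrac{24}{14}|s|(|s|-\operatorname{Re}s)\ge\tfrac67(\operatorname{Im}s)^2.$$

Since $1/2<3/5$ and $1/8<6/7$, both (4.2) and (4.3) hold. This proves (i).

The norm of a multilinear map on $\ell^1$ is attained at basis vectors. The coefficient comparison above thus gives $\|(\Phi^0)^{(j)}(0)\|/j!\le1$ for all $j\ge2$.

The term $\varepsilon ps$ only moves part of the monomial $2ps$ from one component to another, which preserves this bound. The two terms $\pm\varepsilon ps^2/4$ increase the bound for $j=3$ by at most $\varepsilon/6$. Hence

$$\gamma(F,0)\le\sqrt{1+\varepsilon/6}.\tag{4.4}$$

*Step 3: the iterates.* Newton's method commutes with linear changes of coordinates. In the coordinates $a_0,\dots,a_N,w,z_2,b_3,\dots,b_N$, the equation $x=\Phi(x)$ reads

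$$
\begin{gathered}
a_0=\beta,\qquad a_j=P_j+\varphi_M'(A_{j-1})a_j\quad(1\le j\le N),\\
w=\varepsilon a_0(s-s^2/4)\quad\text{with }s=a_1-w,\qquad z_2=w^{100},\\
b_j=P_j+\varphi_M'(B_{j-1})b_j\quad(3\le j\le N).
\end{gathered}\tag{4.5}
$$

This system is triangular. In particular, $F'(x)$ is singular if $\varphi_M'(B_{N-1}(x))=1$.

Let $\bar f(t)=\beta-t+\varphi_M(t)$, and let $\bar t_n$ be its Newton sequence from $\bar t_0=0$. The function $\bar f$ is strictly convex on $[0,\infty)$, and $\bar f(0)>0>\bar f(t^*)$. So $\bar t_n$ increases, $\bar t_n<t^*$, and $\bar f(\bar t_n)>0$.

If one of $F'(x_0),\dots,F'(x_{N-1})$ is singular, then (iii) holds. Assume that none is. We claim that, for $n\le N$,

$$a_j(x_n)=\begin{cases}\bar t_{j+1}-\bar t_j,&j<n,\\0,&j\ge n,\end{cases}\qquad\quad b_j(x_n)=0\quad(j\ge\max\{n,3\}).\tag{4.6}$$

This is clear for $n=0,1$. Suppose it holds for some $n$ with $1\le n<N$. Then $P_j(x_n)=\bar f(\bar t_j)$ for $1\le j\le n$, and the Newton step acts as follows.

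- For $j<n$, the equations for $a_j$ are already satisfied, so these coordinates do not move.
- The coordinate $a_n$ becomes $\bar f(\bar t_n)/(1-\varphi_M'(\bar t_n))=\bar t_{n+1}-\bar t_n$.
- For $j>n$, both $P_j$ and its derivative vanish at $x_n$. Hence $a_j$ remains zero, and so does $b_j$ if $j\ge3$.

This proves (4.6).

For $n\ge3$ put $\tau_n=B_{n-1}(x_n)$. The linearized equation for $b_n$ gives $b_n(x_{n+1})=\bar f(\bar t_n)/(1-\varphi_M'(\tau_n))$, and so

$$\tau_{n+1}=\bar t_n+\frac{\bar f(\bar t_n)}{1-\varphi_M'(\tau_n)}.\tag{4.7}$$

It remains to compute $\tau_3=\bar t_3-2z_2(x_3)$. Let $\sigma=s(x_2)$ and $\mu=w(x_2)$. Linearizing the equation for $w$ at $x_1$ gives

$$\sigma=\frac{\bar t_2-\bar t_1}{1+\varepsilon\beta},\qquad\mu=\varepsilon\beta\sigma.$$

Linearizing the equations for $w$ and $z_2$ at $x_2$ gives

$$w(x_3)-\mu=-\frac{\mu\sigma/4}{1+\varepsilon\beta(1-\sigma/2)},\qquad z_2(x_3)=\mu^{100}+100\mu^{99}\big(w(x_3)-\mu\big).$$

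Therefore

$$\tau_3=\bar t_3+2\mu^{100}\left(\frac{25\sigma}{1+\varepsilon\beta(1-\sigma/2)}-1\right).\tag{4.8}$$

*Step 4: choice of the parameters.* Formulas (4.7) and (4.8) do not involve $N$. We now regard them as the definition of a scalar sequence, continued as long as $\varphi_M'(\tau_n)<1$.

Fix $\varepsilon=\varepsilon_0:=\min\{1,\eta\}$, and let $\beta\uparrow\alpha^*$ and $M\to\infty$. For each $n$ we have $\bar t_n\to t_n$ and $\bar f(\bar t_n)\to f(t_n)>0$. Since

$$\frac{25\Delta(t_1)}{(1+\alpha^*)^2}>1.19,$$

the number (4.8) tends to a limit $\tau_3^\infty>t_3$.

Let $\tau_n^\infty$ be the sequence of Lemma 4.1 with this initial value, and let $n_0$ be the first index with $\tau_{n_0}^\infty\ge t^*$. Then $\tau_n\to\tau_n^\infty$ for $3\le n\le n_0$.

If $\tau^\infty_{n_0}>t^*$, then $\varphi_M'(\tau_{n_0})>1$ for parameters near the limit. If $\tau^\infty_{n_0}=t^*$, then $\varphi_M'(\tau_{n_0})\to1$. In that case either $\varphi_M'(\tau_{n_0})\ge1$, or the denominator in (4.7) is positive and so small that $\tau_{n_0+1}>1$. In all cases we can fix $\beta<\alpha^*$ and $M\ge100$ such that $\varphi_M'(\tau_n)\ge1$ for some $n$.

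Now let $\varepsilon$ vary in $[0,\varepsilon_0]$. Let $N\ge3$ be the least index such that $\varphi_M'(\tau_N)\ge1$ for some $\varepsilon$ in this interval. By minimality, $\tau_N$ is defined and continuous on the whole interval.

At $\varepsilon=0$ we have $\tau_N=\bar t_N$, so $\varphi_M'(\tau_N)<1$. The intermediate value theorem gives an $\varepsilon\in(0,\varepsilon_0]$ with $\varphi_M'(\tau_N)=1$.

For these parameters, Step 3 shows that $F'(x_N)$ is singular unless an earlier derivative already is. This proves (iii), and (4.4) gives (ii). ∎

**REMARK 4.3.** (a) The equation in Theorem 4.2 has a regular solution. Let $r<t^*$ be the smaller zero of $\beta-t+\varphi(t)$. Then $\Phi$ maps $\overline U(0,r)$ into itself and is a contraction there. So the simplified Newton method converges from $x_0$, while Newton's method breaks down.

(b) The dimension in the construction is very large, and we obtain no useful lower bound for $\alpha^*-\beta$. The example shows that, for no fixed ratio $\gamma_0/\gamma<1$, can an analysis with the two constants of [1] reach the solvability threshold $\beta\gamma_0=\alpha^*$ in all Banach spaces, even for polynomial maps.

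(c) For a complex Banach space $X\ne\{0\}$, let $\alpha(X)$ be the supremum of the numbers $\alpha$ such that Definition 2.1 and $\beta\gamma_0\le\alpha$ imply the convergence of (1.1). If $Q$ is a projection of norm one onto a subspace $X_1$, an example $x-\Phi(x)$ on $X_1$ extends to $X$ as $x-\Phi(Qx)$. Thus $\alpha(X)\le\alpha(X_1)$, and our results give

$$0.16\le\alpha(X)\le\alpha(\mathbb C)=3-2\sqrt2,\qquad\alpha(\ell^1)<3-2\sqrt2.$$

We do not know whether $\alpha(X)=3-2\sqrt2$ for Hilbert spaces of dimension at least two.
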